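# Associated kernels adapted to the frame remove the saturation of the model-assisted local linear estimator under simple random sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast the model-assisted local linear estimator of a finite population mean can approach the Godambe–Joshi bound when its associated kernel is chosen freely. We consider simple random sampling with a limiting sampling fraction in $(0,1)$, errors of constant variance, and auxiliary values well spread over $[0,1]$. For every $\beta>2$, we construct a nonnegative associated kernel whose relative excess over the bound is $O(n^{-2\beta/(2\beta+1)})$, uniformly over a Hölder ball of smoothness $\beta$. The kernel depends on the auxiliary values of the population, but on neither the sample nor the responses. Under Gaussian errors, no estimator has a better worst-case order. Yet no kernel chosen without the responses gives fitted values with worst-case mean squared error of smaller order than $n^{-6/7}$. When the auxiliary values are drawn independently from a positive Lipschitz density, the adaptation is necessary for $\beta>3$: kernels that use neither the nonsampled auxiliary values nor the responses have worst-case mean excess of order at least $n^{-6/7}$, and a shifted Epanechnikov kernel attains this order.

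## 1 Introduction

Auxiliary information is the main tool for improving on the estimator of Horvitz and Thompson (1952). In the model-assisted approach, a regression is fitted to the sample and evaluated on the *frame*, that is, the list of auxiliary values of all population units. The result is then corrected by the design-weighted residuals. The usual benchmark is the Godambe–Joshi (GJ) lower bound on the anticipated variance (Godambe and Joshi, 1965).

Many estimators reach this bound to first order, including those based on local polynomials (Breidt and Opsomer, 2000) and on cross-fitted learners (An et al., 2026). Somé and Dimzouré (2026) allow an arbitrary associated kernel in the local linear estimator. Their Theorem 6 states that the bound is reached up to a remainder $o(1)$, and their simulations show that the kernel matters. Since the leading term does not involve the kernel, any gain must lie in this remainder, which we call the *excess*.

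For estimating the regression function itself, a kernel can gain only a limited amount. Symmetric kernels (Fan, 1993) and gamma kernels (Chen, 2002) give mean squared errors of order $n^{-4/5}$. Choi and Hall (1998) showed that shifting a symmetric kernel by its standard deviation gives third-order bias, which corresponds to $n^{-6/7}$. Fourth-order bias has been obtained by averaging several fitted lines (Choi and Hall, 1998; He and Huang, 2009). The obstacle for a single line is that its weights change sign at most once (Sidorenko and Riedel, 1993). One therefore expects the survey estimator to *saturate*, meaning that its excess stops improving as the regression function becomes smoother.

Our aim is to find the best order of the excess over associated kernels, under simple random sampling with constant error variance. For random frames, saturation does occur, exactly at $n^{-6/7}$, if the kernel uses neither the nonsampled auxiliary values nor the responses (Theorem 3). Our main result is that it disappears once the kernel is adapted to a well-spread frame. For every smoothness $\beta>2$, a kernel fixed before sampling gives an excess of order $n^{-2\beta/(2\beta+1)}$ (Theorem 1). The formula of the estimator, including its ridge, is unchanged. To our knowledge, both results are new.

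Under Gaussian errors, no estimator improves on this order (Theorem 2). That exponent is familiar from second-order minimax theory (Dalalyan et al., 2006), and we include a short proof by a standard method to show that the construction is optimal.

For a fixed fraction of the units, our kernel gives overwhelming weight to the unit's own observation, as in the interpolating smoothers of Belkin et al. (2019). These units are in effect imputed without correction, as in model-based estimation (Dorfman, 1992). Sampling a unit then affects the estimator at first order through the imputations of its neighbours. We make this effect cancel the smoothing bias of that unit to any prescribed order.

Section 2 describes the estimator and gives the results. Section 3 constructs the kernel, and Section 4 concludes. The Appendix contains two technical proofs.

## 2 Excess risk of model-assisted estimation with associated kernels

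Let $U=\{1,\dots,N\}$ be a population with frame $x_1,\dots,x_N\in[0,1]$, and suppose that
$$y_i=m(x_i)+\epsilon_i,\qquad i\in U .$$
We estimate $\bar y=N^{-1}\sum_{U}y_i$ from a sample $s$ of size $n$. Put $\pi=n/N$ and $\xi_i=\pi^{-1}\mathbf 1\{i\in s\}-1$.

### 2.1 Method

An *associated kernel* is a family of probability densities $K_{x,h}$ whose support contains $x$, and whose mean and variance tend to $x$ and $0$ as $h\to0$. With $V_i=(1,x_i-x)^\top$, $e_1=(1,0)^\top$ and a fixed $\delta>0$, the estimator of Somé and Dimzouré (2026) is
$$\widehat m(x)=e_1^\top\Big(\sum_{i\in s}\frac{K_{x,h}(x_i)}{\pi}V_iV_i^\top+\frac{\delta}{N^2}I\Big)^{-1}\sum_{i\in s}\frac{K_{x,h}(x_i)}{\pi}V_iy_i=:\sum_{i\in s}l_i(x)y_i,\tag{1}$$
$$\widetilde y_K=\frac1N\sum_{j\in U}\widehat m(x_j)+\frac1n\sum_{j\in s}\{y_j-\widehat m(x_j)\}.$$
When the errors have variance $\sigma^2$, the GJ bound is $(1-\pi)\sigma^2/n$. The excess of an estimator $\widehat y$ is
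$$\mathcal E(\widehat y,m)=n\,\mathbb E(\widehat y-\bar y)^2-(1-\pi)\sigma^2,$$
where the expectation is over the sample and the errors, with the frame fixed.

Fix $\beta>2$ and $B>0$, and put $p=\lceil\beta\rceil-1$. The Hölder ball $\mathcal H$ consists of the functions on $[0,1]$ with $|m^{(d)}|\le B$ for $0\le d\le p$ and $|m^{(p)}(x)-m^{(p)}(x')|\le B|x-x'|^{\beta-p}$. The letters $c,C$ denote positive constants, which may change from line to line. They depend only on $\beta$, $B$, $\delta$ and the quantities fixed in Section 2.2. Throughout, $N$ is large.

Let $h=N^{-1/(2\beta+1)}$ and $J=\lceil1/h\rceil$. Divide $[0,1]$ into consecutive *cells* $q=1,\dots,J$, with lengths $\Delta_q$ proportional to $\min(q,J+1-q)^{\beta-1}$. Then
$$cJ^{-\beta}\le\Delta_q\le C/J,\qquad \sqrt N\min_q\Delta_q\to\infty .$$
Cells a bounded number of places apart have comparable lengths, and those a bounded number of places from an endpoint have length $O(J^{-\beta})$. For a unit $j$ in cell $q(j)$, put
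$$h_j=\Delta_{q(j)},\qquad k_j=Nh_j,\qquad X_{ji}=\big(1,(x_i-x_j)/h_j\big)^\top .$$

**Definition 1.** A *local weighting* consists of a set $S\subset U$ and numbers $0\le W_{ji}\le C$, both fixed before sampling, such that $W_{ji}=0$ when $|q(i)-q(j)|>C$, and
$$M_j:=\sum_{i\in U}W_{ji}X_{ji}X_{ji}^\top\succeq c\,k_jI .$$
A kernel *realizes* the weighting if
$$K_{x_j,h}(x_i)=W_{ji}/h_j+N^3\,\mathbf 1\{i=j\in S\},\qquad i,j\in U.\tag{2}$$

Given a local weighting, let $r_j$ be $m$ minus its least squares line over $U$ with weights $W_{j\cdot}$. Put $L_{ji}=W_{ji}e_1^\top M_j^{-1}X_{ji}$. Let $\gamma_j=\pi$ for $j\in S$ and $\gamma_j=1$ otherwise, and define
$$\omega_i=\sum_{j\in S}L_{ji}-\mathbf 1_S(i),\qquad G_i=\gamma_ir_i(x_i)+(1-\pi)\sum_{j\in S}L_{ji}r_j(x_i).\tag{3}$$
The quantity $G_i$ is the first-order effect of sampling unit $i$ when there is no noise. Its first term comes from the smoothing bias of $i$, and its second from the imputation of other units. The construction rests on the following observation.

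**Example 1.** Fit a line to $u^2$ with equal weights at the four points $\pm a$ and $1\pm a$, where $a>0$ is small. The line is $u+a^2$. At the targets $0$ and $1$, the residual is $-a^2$. At the four points, it has absolute value $a$ and takes both signs. Such a fit can therefore contribute much more to the second term of $G$ than to the first.

### 2.2 Assumptions

**(A1)** The sample is drawn by simple random sampling without replacement, and $n/N\to\pi_0\in(0,1)$. The errors are independent, with mean $0$ and variance $\sigma^2>0$. The frame, the sample and the errors are independent.

**(A2)** The $x_j$ are distinct. Every interval in $[0,1]$ of length $\ell\ge N^{-1/2}$ contains between $f_0N\ell$ and $f_1N\ell$ of them, where $f_0,f_1>0$ are fixed.

**(A3)** The $x_j$ are independent draws from a positive Lipschitz density $f$ on $[0,1]$. Expectation over the frame is written $\mathbb E_x$.

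**Remark 1.** Equispaced frames satisfy (A2). Under (A3), Chernoff's bound on a grid of mesh about $N^{-1/2}/10$ shows that (A2) holds for suitable $f_0,f_1$, except with probability $O(Ne^{-c\sqrt N})$. Under (A1), for any numbers $a_i$ with mean $\bar a$,
$$\sum_U\xi_i=0,\qquad\sum_U\xi_i^2=\frac{N(1-\pi)}{\pi},\qquad\mathbb E\Big(\sum_U\xi_ia_i\Big)^2=\frac{1-\pi}{\pi}\,\frac{N}{N-1}\sum_U(a_i-\bar a)^2.\tag{4}$$

### 2.3 Asymptotic properties

The next proposition is proved in the Appendix.

**Proposition 1.** *Under (A1) and (A2), if $K$ realizes a local weighting, then for all $m\in\mathcal H$,*
$$\mathcal E(\widetilde y_K,m)\le\frac CN\Big[J+\sum_{i\in U}\omega_i^2+\sum_{i\in U}G_i^2+\Big\{\sum_{j\in S}r_j(x_j)\Big\}^2\Big].$$

**Theorem 1.** *Let $\beta>2$ and assume (A1) and (A2). There is an associated kernel $K^*$ such that*
$$\sup_{m\in\mathcal H}\mathcal E(\widetilde y_{K^*},m)\le C\,n^{-2\beta/(2\beta+1)}.$$
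*Each $K^*_{x,h}$ is a continuous density on $[0,1]$, supported within $Ch$ of $x$. The kernel depends on the frame, on $\pi$ and on $\beta$, but not on the sample, the responses or $m$.*

*Proof.* Proposition 2 in Section 3 gives a local weighting for which the bracket in Proposition 1 is at most $C(J+NJ^{-2\beta})\le CJ$.

It remains to realize this weighting. For each $j$, take an interval in $[0,1]$ of length $O(h_j)$ that contains $x_j$ and a neighbourhood of every $x_i$ with $W_{ji}>0$. At each frame point, place a very narrow triangular peak of the height required by (2). Spread the remaining mass over the interval with a continuous function that vanishes only at its ends and at the frame points. Targets outside the frame do not enter $\widetilde y_K$, and any continuous density with support $[x-h,x+h]\cap[0,1]$ serves for them. ∎

This order cannot be improved, even by leaving the class of kernel estimators.

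**Theorem 2.** *Assume (A1) and (A2), with Gaussian errors. Every estimator $\widehat y$ based on the frame, the sample and $(y_i)_{i\in s}$ satisfies*
$$\sup_{m\in\mathcal H}\mathcal E(\widehat y,m)\ge c\,n^{-2\beta/(2\beta+1)}.$$
*For estimators that are linear in the responses, normality is not needed.*

*Proof.* Let $\phi$ be smooth, supported in $(0,1)$, with values in $[0,1]$, and equal to $1$ on $[1/3,2/3]$. Put $\phi_q(x)=\phi(Jx-q+1)$ and $m=\theta_0+\sum_{q=1}^J\theta_q\phi_q$. Give the coefficients independent squared-cosine priors on $|\theta_0|\le B/2$ and $|\theta_q|\le cJ^{-\beta}$, so that $m\in\mathcal H$.

Given $s$, the risk $N^2\mathbb E(\widehat y-\bar y)^2$ equals $(N-n)\sigma^2$ plus the risk of an estimator of $\psi=\sum_{U\setminus s}m(x_j)$. Let $\mathcal I$ be the sum of the Fisher information matrices of the data and of the prior. By the van Trees inequality (Gill and Levit, 1995), for every vector $v\ne0$ the Bayes risk for $\psi$ is at least
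$$\frac{(v^\top\nabla\psi)^2}{v^\top\mathcal Iv}\ge2v^\top\nabla\psi-v^\top\mathcal Iv .$$
Take $v=\sigma^2(v_0,\dots,v_J)$ with $v_0=1/\pi-1$. Put $g=v_0+\sum_q v_q\phi_q$ and $Z_q=\sum_U\xi_j\phi_q(x_j)$. The $\phi_q$ have disjoint supports, and $\sum_U\phi_q(x_j)^2+J^{2\beta}\le CN/J$. The bound, divided by $\sigma^2$, is therefore at least
$$2\sum_{U\setminus s}g(x_j)-\sum_sg(x_j)^2-C-CJ^{2\beta}\sum_{q\ge1}v_q^2\ \ge\ \frac{(N-n)^2}n-C-\sum_{q\ge1}\Big(2v_qZ_q+\frac{CN}Jv_q^2\Big).$$
Optimizing over the $v_q$ gives $(N-n)^2/n-C+(cJ/N)\sum_q Z_q^2$. By (4) and (A2), $\mathbb EZ_q^2\ge cN/J$. Since $(N-n)+(N-n)^2/n=N^2(1-\pi)/n$, the average excess under the prior is at least $cJ/N$.

Finally, the risk of a linear estimator involves only the first two moments of the errors. ∎

We now turn to saturation. Call a kernel *frame-independent* if $K_{x,h}(t)$ is a measurable function of $x$, $t$, $N$, $n$ and the sampled values $(x_i)_{i\in s}$ only. No condition is placed on its shape. This covers the Gaussian, Epanechnikov and gamma kernels, with any global or local bandwidth computed from these quantities.

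**Theorem 3.** *Assume (A1) and (A3).*

*(i) There is a fixed set $\mathcal F\subset\mathcal H$ of 21 infinitely differentiable functions such that every frame-independent kernel satisfies*
$$\max_{m\in\mathcal F}\mathbb E_x\,\mathcal E(\widetilde y_K,m)\ge c\,n^{-6/7}.$$

*(ii) If $\beta\ge3$, a frame-independent shifted Epanechnikov kernel satisfies*
$$\sup_{m\in\mathcal H}\mathbb E_x\,\mathcal E(\widetilde y_K,m)\le Cn^{-6/7}.$$

*Proof.* (i) Let $\mathcal F_0$ be the set of twenty functions in Lemma 1 of the Appendix. Put $\mathcal F=\{\tau g:g\in\mathcal F_0\cup\{1\}\}$, with $\tau>0$ so small that $\mathcal F\subset\mathcal H$. Write $b_x(g)=\sum_sl_i(x)g(x_i)-g(x)$, and let $X$ have density $f$. We may assume that the risks are finite, which makes the variances below finite almost surely. We have
$$N(\widetilde y_K-\bar y)=\Big(\frac1\pi-1\Big)\sum_{j\in s}\{y_j-\widehat m(x_j)\}+\sum_{j\notin s}\{\widehat m(x_j)-m(x_j)-\epsilon_j\}.$$
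Given $s$ and $(x_i,y_i)_{i\in s}$, the first sum is fixed and the terms of the second are independent and identically distributed. The conditional mean of the right side has the form $(N-n)(\sum_sa_iy_i-\int mf)$, where the $a_i$ depend only on the sampled auxiliary values.

Put $A=\sum_sa_i$, so that $n\sum a_i^2\ge A^2\ge1-2|A-1|$. Adding the conditional variance and the squared conditional mean gives
$$\begin{aligned}\mathbb E_x\mathcal E(\widetilde y_K,m)\ge{}&\pi(1-\pi)\,\mathbb E\Big\{\operatorname{Var}_Xb_X(m)+\sigma^2\sum_s\operatorname{Var}_Xl_i(X)\Big\}\\&+(1-\pi)^2\,\mathbb E\Big[n\Big\{\sum_sa_im(x_i)-\int mf\Big\}^2-2\sigma^2|A-1|\Big].\end{aligned}$$
Sum over $m\in\mathcal F$. By Lemma 1 and Remark 1, the first lines add up to at least $cN^{-6/7}$. Since $\mathcal F$ contains the constant $\tau$, the second lines add up to at least $\mathbb E\{cn(A-1)^2-C|A-1|\}\ge-C/n$.

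(ii) It suffices to treat $\beta=3$, for which $J\asymp N^{1/7}$. We use the shift of Choi and Hall (1998). Put $\varsigma=5^{-1/2}$ and
$$\kappa(v)=\tfrac34\{1-(v-\varsigma)^2\}_+,\qquad K_{x,h}(t)=\Delta^{-1}\kappa\{(t-x)/\Delta\},$$
where $\Delta$ is the length of the cell containing $x$. The moments of $\kappa$ are $(\mu_0,\dots,\mu_3)=(1,\varsigma,2\varsigma^2,4\varsigma^3)$, so $\mu_2^2=\mu_1\mu_3$.

The ridge bounds the excess by a power of $N$, so frames violating (A2) are negligible by Remark 1. On the other frames, $K$ realizes a local weighting with $S=\emptyset$, because $\kappa\ge c$ on $[-1/2,1/2]$. There $\omega_j=0$ and $G_j=r_j(x_j)$.

If the support of $K_{x_j,h}$ leaves $[0,1]$, then $j$ lies in one of boundedly many end cells, and $|G_j|\le Ch_j\le CJ^{-3}$. Otherwise put $A_d=k_j^{-1}\sum_iW_{ji}\{(x_i-x_j)/h_j\}^d$. Under (A2), Taylor's formula gives
$$G_j=-\frac{h_j^2m''(x_j)}2\,\frac{A_2^2-A_1A_3}{A_0A_2-A_1^2}+O(h_j^3),$$
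where the $A_d$ are bounded and the denominator is at least $c$. Given $x_j$, the mean square of $A_d-f(x_j)\mu_d$ is $O(h_j^2+1/k_j)$. Hence the expectation of $G_j^2$ over these frames is $O(J^{-6})$, and Proposition 1 completes the proof. ∎

The same barrier applies to the fitted values of all kernels chosen without the responses, including $K^*$.

**Corollary 1.** *Under (A1) and (A2), every kernel that does not depend on the responses satisfies*
$$\max_{m\in\mathcal F}\frac1N\sum_{j\in U}\mathbb E\{\widehat m(x_j)-m(x_j)\}^2\ge c\,n^{-6/7}.$$

*Proof.* Given $s$, the $j$th term is $b_{x_j}(m)^2+\sigma^2\sum_sl_i(x_j)^2$. Sum over $\mathcal F$ and apply Lemma 1 with $X$ uniform on the frame. ∎

**Remark 2.** Under (A3), use $K^*$ when (A2) holds, and the kernel of Theorem 3(ii) otherwise. By Remark 1, the bound of Theorem 1 then holds for $\mathbb E_x\mathcal E$. For every $\beta>3$, adapting the kernel to the frame thus gains a power of $n$ over all frame-independent kernels.

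## 3 Construction of the kernel

In this section, we prove the following statement.

**Proposition 2.** *Under (A1) and (A2), there is a local weighting such that, for all $m\in\mathcal H$ and $i\in U$,*
$$|\omega_i|\le C/k_i,\qquad|G_i|\le CJ^{-\beta},\qquad\Big|\sum_{j\in S}r_j(x_j)\Big|\le C.$$

We first define a collection of least squares fits. We then solve the problem as if each unit could be divided among several roles, and finally round to one role per unit.

The construction uses a large fixed integer $R$. In Sections 3.1–3.3, the constants do not depend on $R$. In Section 3.4, they may. For functions on $U$, we write $\langle w,g\rangle=\sum_Uw(j)g(j)$, and we identify a function of $x$ with its values on the frame.

### 3.1 Design of the fits

Call cell $q$ *admissible* if $\min(q,J+1-q)\ge q_0$. Here the constant $q_0>4pR^2$ is so large that $|\Delta_{q'}/\Delta_q-1|\le R^{-2}$ whenever $q$ is admissible and $|q'-q|\le4pR^2$.

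Let $\theta=f_0/(8p)$. Let $\alpha_q$ be the function on $U$ that is constant on cell $q$, vanishes elsewhere, and has sum $\theta N\Delta_q$. By (A2), its nonzero value lies in $[\theta/f_1,1/(8p)]$. For admissible $q$, define $\alpha_q^\pm=a_q^\pm\alpha_{q\pm R}$, choosing the numbers $a_q^\pm$ so that $\alpha_q^-+\alpha_q^+-\alpha_q$ is orthogonal to $1$ and $x$. Then $a_q^\pm=\frac12+O(1/R)$.

Consider every pair of admissible cells $q<q'$ with $q'-q\in\{R^2,2R^2,\dots,(p-1)R^2\}$. To each pair we attach three *fits*. A fit $a$ has weights $w_a\ge0$, a linear function $\lambda_a$, and a function $\rho_a\ge0$ describing which units of $S$ will use it.

- The *long fit*, with centres $q$ and $q'$, has
$$\rho_a=\alpha_q+\alpha_{q'},\qquad w_a=\alpha_q^-+\alpha_q^++\alpha_{q'}^-+\alpha_{q'}^+,\qquad\lambda_a=1 .$$
- For each $e\in\{q,q'\}$, the *short fit* with centre $e$ has
$$\rho_a=\alpha_e^+,\qquad w_a=(\alpha_e-\alpha_e^-)/\lambda_a,$$
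where $\lambda_a$ equals $-1$ at the midpoint of cell $e-R$ and $1$ at the midpoint of cell $e$. The weights $w_a$ vanish outside these two cells.

Put $\nu_a=w_a\lambda_a$. The definitions give
$$\langle\nu_a-\rho_a,1\rangle=\langle\nu_a-\rho_a,x\rangle=0,\qquad\sum_a\nu_a=\sum_a\rho_a=:\rho .\tag{5}$$
The last identity already holds for the three fits of each pair. For large $R$, each $\rho(j)$ is either $0$ or lies in $[c,1/2]$.

Each cell also has a *plain fit*, whose weights are the indicator of the cell. Sums over $a$ always run over long and short fits only. For any fit, $P_ag$ denotes the least squares line of $g$ with the weights of that fit.

### 3.2 Action of the fits on polynomials

Call a unit $j$ *inner* if its cell $q$ satisfies $\min(q,J+1-q)\ge q_0+pR^2$. Fix such a unit. Put $\alpha=\alpha_q(j)$ and $u=(x-x_j)/(R^2h_j)$, and define the vectors
$$z_a=\big(R\,(P_au^d)(x_j)\big)_{d=2}^p,\qquad v_l=(l^{d-1})_{d=2}^p$$
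in $\mathbb R^{p-1}$. By the Vandermonde determinant, $v_1,\dots,v_{p-1}$ form a basis.

For each $l\in\{\pm1,\dots,\pm(p-1)\}$, six fits involve $j$. They belong to the pairs $\{e,e+lR^2\}$ with $e\in\{q,q\pm R\}$. We claim that the following table holds up to $O(1/R)$, the zeros in the two middle columns being exact.

| Fit and centre $e$ | $\rho_a(j)/\alpha$ | $\nu_a(j)/\alpha$ | $z_a$ |
|---|---|---|---|
| long, $q$ | $1$ | $0$ | $0$ |
| long, $q-R$ | $0$ | $1/2$ | $v_l$ |
| long, $q+R$ | $0$ | $1/2$ | $-v_l$ |
| short, $q$ | $0$ | $1$ | $0$ |
| short, $q-R$ | $1/2$ | $0$ | $0$ |
| short, $q+R$ | $0$ | $-1/2$ | $0$ |

Only the last column needs proof. In the coordinate $u$, cell $q+i$ lies within $O(R^{-2})$ of $i/R^2$ for $|i|\le pR^2$.

A short fit has comparable masses on two cells at a distance of order $1/R$ from each other, both within $O(1/R)$ of $0$. Since $u^d=O(R^{-2})$ there, the fitted line is $O(R^{-2})$ at $0$. Thus $z_a=O(1/R)$. The same bound holds for the plain fit of cell $q$, because (A2) puts comparable numbers of units in each third of the cell.

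Now take a long fit with $e=q-\iota R$, where $\iota\in\{-1,0,1\}$. Its weights form two groups of comparable mass. The near group lies within $O(1/R)$ of $0$ and has mean $\bar u_1=-\iota/R+O(R^{-2})$. The far group lies within $O(1/R)$ of $l$; call its mean $\bar u_2$. On both groups, $u^d=l^{d-1}u+O(1/R)$. Hence the fitted slope is $l^{d-1}+O(1/R)$, and the residuals on the two groups are $O(1/R)$.

The residuals are orthogonal, for the weights $w_a$, to $\bar u_2-u$. This function equals $l+O(1/R)$ on the near group and $O(1/R)$ on the far group. The mean residual on the near group is therefore $O(R^{-2})$. Since $u^d=O(R^{-2})$ on that group, the fitted line is $O(R^{-2})$ at $\bar u_1$. At $0$, it equals $\iota\,l^{d-1}/R+O(R^{-2})$, as claimed.

### 3.3 Roles of a unit

A *role* $b$ for unit $j$ specifies three things:

- the fit $a(b)$ used to compute $\widehat m(x_j)$;
- an indicator $\chi_b$ of membership in $S$;
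- the weight $w_a^b$ that $j$ receives in each long or short fit $a$.

Put $\gamma_b=\pi$ if $\chi_b=1$, and $\gamma_b=1$ otherwise. We give each unit finitely many roles, with probabilities $\tau_b$. The roles with $\chi_b=1$ are fixed at once: there is one for each fit with $\rho_a(j)>0$, and its probability is $\rho_a(j)$. We shall choose the other roles and all the weights so that
$$0\le w_a^b\le Cw_a(j),\qquad\sum_b\tau_bw_a^b=w_a(j),\qquad\sum_aw_a^b\lambda_a(x_j)=\chi_b,\tag{6}$$
and, if $j$ is inner,
$$\gamma_bz_{a(b)}+(1-\pi)\sum_aw_a^b\lambda_a(x_j)z_a=0\quad\text{for every role }b.\tag{7}$$

**Units that are not inner.** Add one role with $\chi_b=0$ that uses the plain fit and has probability $1-\rho(j)$. Put $w_a^b=\chi_bw_a(j)/\rho(j)$ if $\rho(j)>0$, and $w_a^b=w_a(j)$ otherwise. Then (6) follows from (5).

**Inner units.** We use an elementary fact twice. Suppose that the convex hull of some vectors contains a ball of radius $c$ about $0$, and move each vector by at most $c/2$. Comparing support functions shows that the new hull contains the ball of radius $c/2$. Every vector $o$ is then a nonnegative combination of the moved vectors, with coefficients summing to at most $2|o|/c$.

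The roles with $\chi_b=0$ use either the plain fit or one of the long fits with centre $q\pm R$. We first choose their probabilities so that (7) holds on average:
$$\sum_b\tau_b\gamma_bz_{a(b)}+(1-\pi)\sum_a\nu_a(j)z_a=0.\tag{8}$$
If the plain role receives all the remaining probability $1-\rho(j)\ge1/2$, the table shows that the left side is $O(1/R)$. Moving probability $\tau$ from the plain role to one of these long fits changes it by $\tau\{\pm v_l+O(1/R)\}$. The hull of the vectors $\pm v_l$ contains a ball about $0$, so moving a total probability $O(1/R)$ achieves (8). Roles of probability zero are discarded.

It remains to share out the weights. Define vectors in $\mathbb R^p$ by
$$t_a=\nu_a(j)\,(1,z_a),\qquad o_b=\tau_b\Big(\chi_b,-\frac{\gamma_bz_{a(b)}}{1-\pi}\Big).$$
By (5) and (8), $\sum_at_a=\sum_bo_b=:t$. By the table, $t=(\rho(j),O(1/R))$. Put $\kappa_b=\chi_b\tau_b/\rho(j)$ and $o'_b=o_b-\kappa_bt$. Then
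$$\sum_b\kappa_b=1,\qquad\sum_bo'_b=0,\qquad|o'_b|\le C\tau_b,\qquad\sum_b|o'_b|=O(1/R).$$
The last bound holds because the first coordinate of each $o'_b$ vanishes, and $z_{a(b)}=O(1/R)$ except for roles of total probability $O(1/R)$.

Up to $O(1/R)$, the vectors $t_a/\alpha$ include $\frac12(1,\pm v_l)$, $(1,0)$ and $-\frac12(1,0)$, whose hull contains a ball about $0$. Hence $o'_b=\sum_a\zeta_{ab}t_a$ for some coefficients $0\le\zeta_{ab}\le C|o'_b|$. Fix $R$ large enough for the preceding steps and so that $\sum_b\zeta_{ab}\le1$ for all $a$. Set
$$w_a^b=\frac{w_a(j)}{\tau_b}\Big\{\zeta_{ab}+\kappa_b\Big(1-\sum_{b'}\zeta_{ab'}\Big)\Big\}.$$
The first two conditions in (6) follow at once. Moreover,
$$\tau_b\sum_aw_a^b\lambda_a(x_j)(1,z_a)=o'_b+\kappa_b\Big(t-\sum_{b'}o'_{b'}\Big)=o_b .$$
This identity is the third condition in (6) together with (7).

### 3.4 Rounding and proof of Proposition 2

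We use a theorem of Bárány and Grinberg (1981). If $\mathcal C_1,\mathcal C_2,\dots$ are subsets of the unit ball of a $D$-dimensional normed space, each with $0$ in its convex hull, then one can choose a vector from each so that all partial sums have norm at most $2D$.

Within each cell, list the units in increasing order of $x$. To role $b$ of unit $j$, attach the vector
$$\big(w_a^b-w_a(j),\ \chi_b\mathbf 1\{a(b)=a\}-\rho_a(j)\big)_a,$$
where $a$ runs over the boundedly many fits that involve the cell. These vectors are bounded, and their mean under $(\tau_b)$ is zero. The theorem selects one role per unit so that all partial sums are bounded.

Let $a(j)$ be the fit selected for $j$, and let $w_a^*(j)$ be its selected weights. The weights of the plain fits are unchanged. Let $S$ be the set of units whose selected role has $\chi_b=1$, and put
$$S_a=\{j\in S:a(j)=a\},\qquad W_{ji}=w^*_{a(j)}(i).$$
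Let $I_a$ be the interval spanned by the cells involved in fit $a$, and let $h_a$ be its length. For $g$ continuously differentiable on $I_a$, summation by parts gives
$$|\langle w_a^*-w_a,g\rangle|+|\langle\mathbf 1_{S_a}-\rho_a,g\rangle|\le C\Big(\sup_{I_a}|g|+h_a\sup_{I_a}|g'|\Big).\tag{9}$$

**The weighting is local.** Let $X(x)=(1,(x-\min I_a)/h_a)^\top$. The matrix $\langle w_a,XX^\top\rangle$ is at least $cNh_aI$, because $w_a$ has mass of order $Nh_a$ on each of two sets separated by a distance of order $h_a$. By (9), the same bound holds for $M_a^*=\langle w_a^*,XX^\top\rangle$. Plain fits satisfy it by (A2). Thus $(W,S)$ is a local weighting.

**Rounding changes the fits little.** Put $\bar r_a=m-P_am$. On $I_a$, this function is $O(h_a)$ and has a bounded derivative. Since $\langle w_a,X\bar r_a\rangle=0$, (9) gives $\langle w_a^*,X\bar r_a\rangle=O(h_a)$. Therefore
$$r_j=\bar r_{a(j)}+O(1/N)\quad\text{on }I_{a(j)}.\tag{10}$$
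Next, (5) and (9) give $\langle\mathbf 1_{S_a},X\rangle=\langle w_a^*,\lambda_aX\rangle+O(1)$. As $\lambda_a$ is linear,
$$\sum_{j\in S_a}L_{ji}=w_a^*(i)X(x_i)^\top(M_a^*)^{-1}\langle\mathbf 1_{S_a},X\rangle=w_a^*(i)\{\lambda_a(x_i)+O(1/k_i)\}.\tag{11}$$

**The three bounds.** Summing (11) over $a$ and using (6) gives $\omega_i=O(1/k_i)$.

By (3), (10) and (11),
$$G_i=\gamma_i\bar r_{a(i)}(x_i)+(1-\pi)\sum_aw_a^*(i)\lambda_a(x_i)\bar r_a(x_i)+O(1/N).$$
Let $i$ be inner, and write the Taylor polynomial of $m$ at $x_i$ as $\sum_{d\le p}m_du^d$. Its contribution to $\bar r_a(x_i)$ is $-R^{-1}(m_2,\dots,m_p)\cdot z_a$. By (7), it contributes nothing to the two main terms of $G_i$. The Taylor remainder contributes $O(h_i^\beta)=O(J^{-\beta})$. If $i$ is not inner, it lies in one of boundedly many end cells, and $|G_i|\le Ch_i\le CJ^{-\beta}$.

Finally, $\sum_ah_a\le C$, so (9) and (10) give
$$\sum_{j\in S}r_j(x_j)=\sum_a\langle\rho_a,\bar r_a\rangle+O(1).$$
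The normal equations give $\langle\nu_a,\bar r_a\rangle=0$. By (5), $\langle\rho_a,\bar r_a\rangle=\langle\rho_a-\nu_a,m\rangle$, and these terms sum to zero. ∎

**Remark 3.** The kernel $K^*$ requires care in variance estimation. We have $|S|\ge cN$. By Step 2 of the Appendix, sampled units of $S$ have negligible residuals, while the other residuals equal $\epsilon_j+o(1)$ in mean square. The usual residual variance estimator, multiplied by $n$, therefore has expectation $(1-\pi)\sigma^2(1-|S|/N)+o(1)$, which is too small. Computing the residuals without the term $N^3$ in (2) restores the value $(1-\pi)\sigma^2+o(1)$.

## 4 Conclusion

This paper found the best order of the remainder in the GJ bound for the model-assisted local linear estimator, under simple random sampling with constant error variance. For random frames and $\beta\ge3$, frame-independent kernels achieve $n^{-6/7}$ and no better. On well-spread frames, adapted kernels achieve $n^{-2\beta/(2\beta+1)}$ for every $\beta>2$, which no estimator improves under Gaussian errors. The accuracy of the fitted values therefore does not limit the second-order accuracy of the estimated mean.

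The kernel $K^*$ shows what the class of associated kernels allows, and we do not propose it for practical use. Its constants are large, it requires $\beta$, and its shape changes abruptly from one target to the next. Natural further questions are whether a kernel that varies regularly with the target can do as well, what the sharp constant is, and how the results extend to unequal inclusion probabilities and nonconstant variance.

## 5 Appendix

*Proof of Proposition 1.* Since $m$ is Lipschitz, Definition 1 gives $|L_{ji}|\le C/k_j$, and $|r_j|\le Ch_j$ within a bounded number of cells of $j$. By (A2), $\sum_U1/k_j\le CJ$. The proof has four steps.

**Step 1: Sampling bounds.** Convex functions of a sample sum have expectations no larger under sampling without replacement than with replacement (Hoeffding, 1963, Theorem 4). Bernstein's inequality therefore applies. If the numbers $a_i$ are bounded and at most $Ck$ of them are nonzero, then
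$$\mathbb P\Big(\Big|\sum_U\xi_ia_i\Big|>t\Big)\le2\exp\{-ct^2/(k+t)\}.\tag{12}$$
Put $\widehat M_j=\sum_i(1+\xi_i)W_{ji}X_{ji}X_{ji}^\top$, and let $\Omega$ be the event that $\widehat M_j\succeq M_j/2$ for all $j$. By (12), $\mathbb P(\Omega^c)\le CNe^{-c\sqrt N}$. The ridge bounds all coefficients in (1) by a power of $N$, so $\Omega^c$ contributes $o(1)$ to $N^2\mathbb E(\widetilde y_K-\bar y)^2$.

Write $\|\cdot\|_2$ and $\|\cdot\|_4$ for the $L^2$ and $L^4$ norms restricted to $\Omega$. With $D_j=(\widehat M_j^{-1}-M_j^{-1})e_1$, (12) gives $\|D_j\|_4\le Ck_j^{-3/2}$.

Exchangeability and $\sum_U\xi_i=0$ give $\mathbb E\xi_1^2\xi_2\xi_3=O(1/N)$, and then $\mathbb E\xi_1\xi_2\xi_3\xi_4=-3\mathbb E\xi_1^2\xi_2\xi_3/(N-3)=O(N^{-2})$. Expanding the square, we obtain
$$\mathbb E\Big(\sum_{i,j}a_{ji}\xi_i\xi_j\Big)^2\le C\quad\text{whenever all }|a_{ji}|\le C/N.\tag{13}$$

**Step 2: The ridge and the self-weights.** Let $H_j=N^2/\pi$ for $j\in S\cap s$, and $H_j=0$ otherwise. Put
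$$A_j=\frac{\widehat M_j}{k_j}+\frac{\delta}{N^3}\operatorname{diag}(1,h_j^{-2}),\qquad Y_j=\frac1{k_j}\sum_i(1+\xi_i)W_{ji}X_{ji}y_i .$$
Rescaling (1) and applying the Sherman–Morrison formula gives
$$\widehat m(x_j)=\frac{e_1^\top A_j^{-1}Y_j+H_j(A_j^{-1})_{11}\,y_j}{1+H_j(A_j^{-1})_{11}}.$$
On $\Omega$, the eigenvalues of $A_j$ lie in $[c,C]$, and its ridge term is $O(N^{-2})$. Up to a linear form in $y$ whose coefficients have absolute sum $O(N^{-2})$, the fitted value is therefore $y_j$ for $j\in S\cap s$, and $\sum_i\widehat L_{ji}y_i$ otherwise. Here
$$\widehat L_{ji}=(1+\xi_i)\big(L_{ji}+W_{ji}D_j^\top X_{ji}\big)$$
are the unridged least squares weights, which reproduce linear functions.

Since $N(\widetilde y_K-\bar y)=\sum_j\xi_j\{y_j-\widehat m(x_j)\}$, this error is approximated by
$$T(y)=\sum_jg_j\Big(y_j-\sum_i\widehat L_{ji}y_i\Big),\qquad g_j=\gamma_j\xi_j-(1-\pi)\mathbf 1_S(j).$$
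Indeed, $g_j=0$ on $S\cap s$, and $g_j=\xi_j$ elsewhere. The coefficients of $T$ have absolute sum $O(N)$, and those of the approximation error have absolute sum $O(1/N)$. Hence $N^2\mathbb E(\widetilde y_K-\bar y)^2\le\|T(y)\|_2^2+C$. Also, $\|T(y)\|_2^2=\|T(\epsilon)\|_2^2+\|T(m)\|_2^2$.

**Step 3: The errors.** Using $g_i=\xi_i-(1-\pi)(1+\xi_i)\mathbf 1_S(i)$, the coefficient of $y_i$ in $T$ is $\xi_i+u_i$, where
$$u_i=(1+\xi_i)\Big\{(1-\pi)\omega_i-\sum_j\gamma_j\xi_jL_{ji}-\sum_jg_jW_{ji}D_j^\top X_{ji}\Big\}.$$
Each sum has $O(k_i)$ nonzero terms. Applying (4) to the first and the triangle inequality to the second gives $\|u_i\|_2\le C(|\omega_i|+k_i^{-1/2})$.

Since $T(1)=0$, we have $\sum_Uu_i=0$. Moreover, $u_i$ vanishes outside $s$, and $\xi_i$ is constant on $s$. Thus $\sum_U\xi_iu_i=0$, and (4) gives
$$\|T(\epsilon)\|_2^2\le\sigma^2\frac{N(1-\pi)}\pi+C\Big(J+\sum_i\omega_i^2\Big).$$

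**Step 4: The regression function.** The normal equations $\sum_iW_{ji}X_{ji}r_j(x_i)=0$ give
$$m(x_j)-\sum_i\widehat L_{ji}m(x_i)=r_j(x_j)-\sum_i\xi_iL_{ji}r_j(x_i)-D_j^\top\sum_i\xi_iW_{ji}X_{ji}r_j(x_i).$$
By Step 1 and Hölder's inequality, the last term has $L^2$ norm at most $Ck_j^{-3/2}k_j^{1/2}h_j=C/N$. Multiplying by $g_j$ and summing over $j$, we find that
$$T(m)=\sum_i\xi_iG_i-(1-\pi)\sum_{j\in S}r_j(x_j)-\sum_{i,j}\gamma_jL_{ji}r_j(x_i)\xi_i\xi_j,$$
up to a term of bounded $L^2$ norm. The double sum has coefficients $O(1/N)$, so its $L^2$ norm is bounded by (13). By (4), the first sum has second moment at most $C\sum_iG_i^2$.

Adding the bounds of Steps 3 and 4 and multiplying by $n/N^2$ completes the proof. ∎

For the last result, let $Q_a=[(2a-1)/11,\,2a/11]$ for $a=1,\dots,5$, and let $Q'_a$ be the middle third of $Q_a$. Choose smooth functions $0\le\phi_a\le1$ that equal $1$ on $Q'_a$ and vanish outside $Q_a$. Recall that $b_x(g)=\sum_sl_i(x)g(x_i)-g(x)$.

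**Lemma 1.** *Let $\mathcal F_0=\{x^d\phi_a(x):0\le d\le3,\ 1\le a\le5\}$. Fix a sample such that every interval in $[0,1]$ of length $\ell\ge N^{-1/2}$ contains at most $f_1N\ell$ sampled points. Let $X$ be a random variable on $[0,1]$ with $\mathbb P(X\in Q'_a)\ge c$ for all $a$. Then, for every nonnegative kernel,*
$$\mathcal V:=\sum_{g\in\mathcal F_0}\operatorname{Var}b_X(g)+\sum_{i\in s}\operatorname{Var}l_i(X)\ge cN^{-6/7}.$$

*Proof.* Each $Q'_a$ contains a point $t_a$ at which the sum of squared deviations defining $\mathcal V$ is at most $C\mathcal V$. With $\eta=C\sqrt{\mathcal V}$, we therefore have
$$|b_{t_a}(g)-b_{t_{a'}}(g)|\le\eta\quad(g\in\mathcal F_0),\qquad\sum_s\{l_i(t_a)-l_i(t_{a'})\}^2\le\eta^2\tag{14}$$
for all $a,a'$. We may assume that $\eta$ is small.

For a target $t$, let $M+\delta N^{-2}I$ be the matrix inverted in (1). Put
$$\vartheta=(\vartheta_0,\vartheta_1)^\top=(M+\delta N^{-2}I)^{-1}e_1,\qquad\Lambda_t(x)=\{\vartheta_0+\vartheta_1(x-t)\}/|\vartheta| .$$
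Then $l_i(t)$ is a nonnegative multiple of $\Lambda_t(x_i)$, we have $\Lambda_t(t)>0$, and
$$\sum_sl_i(t)\Lambda_t(x_i)=\frac{\vartheta^\top M\vartheta}{|\vartheta|}\le\frac{\vartheta_0}{|\vartheta|}=\Lambda_t(t).\tag{15}$$
Among the five lines $\Lambda_{t_a}$, three are nondecreasing or three are nonincreasing. By symmetry, assume the former. Relabel these points as $t_1<t_2<t_3$, together with their intervals and functions, and write $\Lambda_a=\Lambda_{t_a}$. Then $l_i(t_1)\ge0$ whenever $x_i\in Q_2\cup Q_3$.

In each of two cases, we find a bounded function $g$, an index $a\in\{2,3\}$, and a set $A$ covered by two intervals of length $C\eta^{1/3}$, such that
$$\sum_{i\in s:\,x_i\in A}\{l_i(t_a)-l_i(t_1)\}g(x_i)\ge c.\tag{16}$$

*Case 1: $\Lambda_3\ge0$ on $Q_3$.* The slope of $\Lambda_3$ is then at most $33\Lambda_3(t_3)$, so its normalization gives $\Lambda_3(t_3)\ge c$. Put
$$\psi(x)=\phi_3(x)\{1-(x-t_3)^2\},\qquad g=\Lambda_3\psi\ge0,\qquad\mu_i=l_i(t_3)\Lambda_3(x_i)\ge0 .$$
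The number $b_{t_1}(g)$ is a sum of nonnegative terms, whereas (15) gives
$$b_{t_3}(g)\le-\sum_s\mu_i\{1-\psi(x_i)\}\le-\sum_s\mu_i(x_i-t_3)^2 .$$
By (14), both numbers are at most $C\eta$ in absolute value. Outside $A=\{x:|x-t_3|\le\eta^{1/3}\}$, the $\mu_i$ therefore sum to at most $C\eta^{1/3}$. With $a=3$, the left side of (16) is at least $\Lambda_3(t_3)-C\eta^{1/3}\ge c$.

*Case 2: $\Lambda_3$ is negative somewhere on $Q_3$.* It is then negative on all of $Q_2$, so $l_i(t_3)\le0\le l_i(t_1)$ there. Applying (14) to $\phi_2$ gives $\sum_s|l_i(t_1)|\phi_2(x_i)\le\eta$. By (14) again, $|b_{t_2}(\phi_2P)|\le C\eta$ for every polynomial $P$ of degree at most three with bounded coefficients. Taking $P=1$ and $P=P_0$, where $P_0(x)=\Lambda_2(x)(x-t_2)^2$, we obtain
$$\sum_sl_i(t_2)\phi_2(x_i)\ge1-C\eta,\qquad\sum_s|l_i(t_2)|\,\phi_2(x_i)\,|P_0(x_i)|\le C_1\eta .$$
Let $A=\{x\in[0,1]:|P_0(x)|\le4C_1\eta\}$. With $a=2$ and $g=\phi_2$, the left side of (16) is at least $3/4-C\eta$.

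On $A$, either $|x-t_2|$ or $|\Lambda_2(x)|$ is at most $(4C_1\eta)^{1/3}$. If the slope of $\Lambda_2$ is at most $1/2$, then $\Lambda_2\ge(\sqrt3-1)/2$ on $[0,1]$, and the second alternative is impossible. Otherwise it confines $x$ to an interval of length $C\eta^{1/3}$. So $A$ is covered as required.

In both cases, $A$ contains at most $CN(\eta^{1/3}+N^{-1/2})$ sampled points. By (14), (16) and the Cauchy–Schwarz inequality, $\eta^2N(\eta^{1/3}+N^{-1/2})\ge c$. Hence $\eta^2\ge cN^{-6/7}$. ∎
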